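\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Throughput-Optimality for Greedy Tree Loading with Oldest-First MaxWeight Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee, Gupta and Shakkottai proposed to compute functions such as MAX and parity in a wireless network by loading each round of data on the aggregation tree with the fewest useful packets, and scheduling links by MaxWeight. We give a short, self-contained proof of their theorem that this policy is stable at every refresh rate below the min-mincut bound. We take the ``first'' packets of a queue, which their algorithm transmits, to be the oldest. The proof covers general graphs and interference constraints and i.i.d.\ arrivals of finite mean. It uses no tree packing, and it avoids an invalid step of the original argument. Some condition on the service order is necessary: under the random order mentioned in their text, we give a network in which the backlog can diverge, from a suitable initial state, at a rate below the bound.
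\end{abstract}

\section{Introduction}

A sensor network is often required to deliver only a function of its measurements. For the Fully-Multiplexible (FMux) functions of Banerjee, Gupta and Shakkottai \cite{BGS}, two packets from the same round of measurements can be merged into one packet of the same size. The central result of \cite{BGS} for general networks, Theorem~4 there, is that a simple queue-based policy then supports every refresh rate below a cut bound $\lambda^*$.

The proof in \cite{BGS} starts from an optimal time-sharing rule and perturbs it to give every link positive capacity. It then applies Edmonds' tree-packing theorem and builds two further packings, separated uniformly over all trees, in order to bound a quadratic drift. That bound also equates the arrivals to an interior queue with the external arrivals, and it is false (Example~1 below). Our aim is a proof that needs none of these constructions. The closest earlier works are the following:
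\begin{itemize}
\item Sinha and Modiano \cite{UMW} combine minimum-cost routing with MaxWeight for general flows, and Li et al.\ \cite{Li} do so for computations with merge points. Their policies are driven by virtual queues, and they obtain rate stability of the physical queues under bounded arrivals. These results do not apply to the policy of \cite{BGS}, which reads the physical queues.
\item Bramson, D'Auria and Walton \cite{BDW} show that MaxWeight on physical queues can be unstable in multihop networks, but is maximally stable on a tandem of queues with equal mean work. On a single path our Lyapunov function is essentially theirs, and so is the way we differentiate it. The same device is used for best-response dynamics in games; see Hofbauer and Sandholm \cite{HS}.
\item Passing from a scaled limit to recurrence is the method of Rybko and Stolyar \cite{RS} and Dai \cite{Dai}. Our one graph inequality is a form of Fulkerson's theorem on rooted cuts \cite{Ful}, and we prove it by the contraction step of Chu and Liu \cite{CL} and Edmonds \cite{Edm}. Both arguments are given in full.
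\end{itemize}

\subsection{Main Contributions}
\begin{itemize}
\item We prove Theorem~4 of \cite{BGS} for oldest-first service (Theorem~\ref{thm:main}), without its second-moment assumption. The proof consists of Lemmas~\ref{lem:tree} and~\ref{lem:gap} and Section~\ref{ssec:proof}. It follows one quantity: the weight of the best schedule minus $\lambda$ times the weight of the lightest tree. The new points are that this quantity also accounts for the routing, and that aggregation causes no difficulty, because at any instant a node waits only for its slowest child.
\item The scheduling algorithm of \cite{BGS} sends the first packets of a queue, while the accompanying text takes the order to be random and treats the choice as a convenience. The choice does matter. With independent uniformly random service, the policy need not be stable from every initial state (Appendix~\ref{app:random}).
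\end{itemize}
We do not reprove the separate wireline result, Theorem~3 of \cite{BGS}, because it fails on a three-node network (Appendix~\ref{app:wired}). Neither appendix is used in the proof of Theorem~\ref{thm:main}.

Notation: We write $|x|$ for the $\ell_1$ norm of a vector, $\|x\|$ for its Euclidean norm, and $\ip{x}{y}$ for the inner product. A maximum over the empty set is $0$.

\section{System Model}
\label{sec:model}

We recall the wireless model of \cite{BGS}.

\noindent\textbf{Communication Graph:} The network is a directed graph $G(\mathcal N,\mathcal L)$ with $N$ nodes and $L$ links. One node $a$ is the aggregator and the others are sensors. Let $\mathcal T$ be the set of \emph{aggregation trees}, that is, spanning trees directed towards $a$. Let $C^\tau(i)$ be the set of children of $i$ in $\tau$.

\noindent\textbf{Transmission Model:} In each slot one vector $c$ of link rates is chosen from a finite set $\Gamma$, which encodes the interference constraints. Rates are counted in whole packets per slot; this absorbs the factor $\log|\mathcal R(f)|$ of \cite{BGS}. They are at most $c_{\max}$, and every link has rate at least $c_{\min}>0$ in some $c\in\Gamma$.

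\noindent\textbf{Traffic Model:} In slot $t$, $A[t]$ new rounds are generated, each placing one packet at every sensor. The $A[t]$ are i.i.d.\ with finite mean $\lambda$, the \emph{refresh rate}.

\noindent\textbf{Queueing Model:} Each new round is assigned a tree $\tau$. Its packet at sensor $i$ becomes \emph{useful} once the packets of all nodes in $C^\tau(i)$ have been received and merged into it. Only then may it be sent to the parent of $i$. Let $Z_i^\tau[t]$ be the number of packets of tree $\tau$ at sensor $i$ at the start of slot $t$. Let $Q_i^\tau[t]$ be the number of these that are useful ($Q_i^{\tau,u}$ in \cite{BGS}).

Each queue sends its oldest useful packets first. Sensor $i$ therefore holds exactly the $Z_i^\tau$ most recent rounds of $\tau$. This is true of the empty network and is preserved in every slot, and we take it as part of the definition of a state. A packet is useful unless some child still holds its round, so
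\begin{equation}
\label{eq:join}
Q_i^\tau=Z_i^\tau-\max_{j\in C^\tau(i)}Z_j^\tau .
\end{equation}

The state lists the unfinished rounds in order of generation, each with its tree and the sensors that hold it. Only finitely many states have a given value of $|Z|$. We call the resulting Markov chain \emph{stable} if some finite set of states is reached in finite mean time from every state, and has finite mean return times. This is the conclusion of Foster's criterion, which \cite{BGS} invokes, and it implies that a stationary regime exists.

\section{Maximum Refresh Rate and Light Trees}

For a vector $c$ in the convex hull $\mathcal{CH}(\Gamma)$, define the min-mincut and the maximum refresh rate by
\[
\delta^*(c)=\min_{\emptyset\ne S\subseteq\mathcal N\setminus\{a\}}\ \sum_{u\in S,\,v\notin S}c_{uv},
\qquad
\lambda^*=\max_{c\in\mathcal{CH}(\Gamma)}\delta^*(c).
\]
No policy supports $\lambda>\lambda^*$. Indeed, the rate vector averaged over $t$ slots has a cut of capacity at most $\lambda^*$, and every round generated and completed in those slots sends a packet across that cut. In the other direction we need only one fact about graphs.

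\begin{lemma}
\label{lem:tree}
Let $c\ge0$ be link capacities with $\delta^*(c)\ge k>0$. For any link prices $P_e\ge0$, some $\tau\in\mathcal T$ satisfies
\[
k\sum_{e\in\tau}P_e\le\sum_{e\in\mathcal L}c_eP_e .
\]
\end{lemma}

\begin{proof}
We use induction on $N$, allowing parallel links. For each sensor $i$, let $m_i$ be the least price of a link leaving $i$, and subtract $m_i$ from the price of every such link. The left side falls by $k\sum_i m_i$ for every tree, and the right side falls by at least as much. We may thus assume that each sensor has an outgoing link of price $0$.

Choose one such link for each sensor. If these links form a tree, we are done. Otherwise they contain a cycle of sensors. Contract the cycle to one sensor, which preserves the cut condition, and take the tree given by induction. This tree leaves the cycle from exactly one node. Adding the cycle links that leave its other nodes gives a tree of $G$ at no extra price.
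\end{proof}

\section{Scheduling With Aggregation-Tree Routing}

\subsection{The Policy and an Example}

For a vector $x=(x_i^\tau)\ge0$ indexed by sensors and trees, put
\[
P_{ij}(x)=\max_{\tau\ni(i,j)}x_i^\tau,\qquad
g(x)=\max_{c\in\Gamma}\sum_{e\in\mathcal L}c_eP_e(x),\qquad
w(x)=\min_{\tau\in\mathcal T}\sum_i x_i^\tau .
\]
In slot $t$, with $Q=Q[t]$, the policy of \cite{BGS} acts as follows:
\begin{enumerate}
\item \emph{Greedy tree loading.} Assign all new rounds to a tree $\tau[t]$ attaining $w(Q)$.
\item \emph{MaxWeight scheduling.} Choose $c\in\Gamma$ attaining $g(Q)$. On each link $(i,j)$, choose a tree $\tau$ attaining $P_{ij}(Q)$ and send its first $\min(c_{ij},Q_i^\tau)$ useful packets.
\end{enumerate}
Ties may be broken by any rule, deterministic or random, based on the current state.

\smallskip
\noindent\textit{Example 1 (The quadratic drift):} Consider the path $2\to1\to a$, whose links can operate together at rates $c_{21}=3$ and $c_{1a}=1$. Let $A[t]$ be $3$ with probability $1/4$ and $0$ otherwise, so that $\lambda<\lambda^*=1$. A run of arrivals leads to states with $Q_2=3$ and $Q_1=n$ arbitrarily large. One slot later $Q_1=n+2$, so $\|Q\|^2$ has grown by at least $4n-5$. The proof in \cite{BGS} asserts that this drift is negative for all large $n$. The faulty step replaces the conditional mean of the useful arrivals at a node (here $3$) by that of the external arrivals (here $3/4$).
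\smallskip

In place of $\|Q\|^2$ we use the Lipschitz function
\[
h(x)=g(x)-\lambda w(x).
\]

\begin{lemma}
\label{lem:gap}
If $\lambda<\lambda^*$, there is $\epsilon>0$ such that $\epsilon\|x\|\le h(x)\le c_{\max}|x|$ for all $x\ge0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tree} to the prices $P_e(x)$ and a vector $c\in\mathcal{CH}(\Gamma)$ with $\delta^*(c)=\lambda^*$. For the resulting tree $\tau$,
\[
\lambda^*w(x)\le\lambda^*\sum_{e\in\tau}P_e(x)\le\sum_e c_eP_e(x)\le g(x).
\]
Hence $(1-\lambda/\lambda^*)g\le h\le g$. Finally, $c_{\min}\max_{i,\tau}x_i^\tau\le g(x)\le c_{\max}|x|$.
\end{proof}

\subsection{Throughput-Optimality}
\label{ssec:proof}

\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, greedy tree loading with oldest-first MaxWeight scheduling is stable for every refresh rate $\lambda<\lambda^*$.
\end{theorem}

The idea is that, on a large scale, the policy makes $h(Q)$ decrease at rate $\ip{\dot Q}{\dot Z}$. By \eqref{eq:join}, this inner product is at least $\frac12\|\dot Q\|^2$, because distinct nodes have distinct children.

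\begin{proof}
\emph{Step 1: One slot.} Let $D[t]$ count the packets sent in slot $t$, and let $\mathbf 1_\tau$ indicate the coordinates of tree $\tau$. Then $Z[t+1]-Z[t]=A[t]\mathbf 1_{\tau[t]}-D[t]$. For $x\ge0$ define
\begin{align*}
R_t(x)&=g(x)-A[t]w(x)+\ip{x}{Z[t+1]-Z[t]}\\
&=\big(g(x)-\ip{x}{D[t]}\big)+A[t]\big(\ip{x}{\mathbf 1_{\tau[t]}}-w(x)\big).
\end{align*}
Both brackets are nonnegative. At $x=Q[t]$ the second is $0$. The first is then at most $Lc_{\max}^2$, since a link sends less than its rate only if its weight is below $c_{\max}$. Moreover, both brackets are positively homogeneous and Lipschitz in $x$, uniformly in $t$. Hence there is a constant $M$, depending only on the network, such that
\begin{equation}
\label{eq:slot}
0\le R_t(x)\le M(1+A[t])\big(\|x-Q[t]/r\|+1/r\big)\qquad\text{for all }x\ge0,\ r>0.
\end{equation}

\emph{Step 2: Scaling.} Fix an integer $T>2N^2c_{\max}/\epsilon^2$. Take any sequence of initial states whose sizes $r=|Z[0]|$ tend to infinity, and run all of them on the same arrivals. By the strong law of large numbers, almost surely $r^{-1}\sum_{t<rs}A[t]\to\lambda s$ uniformly for $s\in[0,T]$. Fix such an outcome.

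The increments of $Z$ are at most a constant times $1+A[t]$. By the Arzel\`a--Ascoli theorem, every subsequence thus has a further subsequence along which $Z[\lfloor rs\rfloor]/r$ converges uniformly to a Lipschitz function $z(s)$. Then $Q[\lfloor rs\rfloor]/r$ converges uniformly to the function $q(s)\ge0$ obtained from $z(s)$ by \eqref{eq:join}.

Let $s\in(0,T)$ be a point at which $z$, $q$ and $h(q)$ are differentiable; almost every point is one. Sum \eqref{eq:slot} over $\lfloor rs\rfloor\le t<\lfloor r(s+\eta)\rfloor$, divide by $r\eta$, and let $r\to\infty$ and then $\eta\downarrow0$. This gives
\begin{equation}
\label{eq:limit}
0\le h(x)+\ip{x}{\dot z(s)}\le M(1+\lambda)\|x-q(s)\|\qquad\text{for all }x\ge0 .
\end{equation}
In particular, the function $s'\mapsto h(q(s'))+\ip{q(s')}{\dot z(s)}$ is nonnegative and vanishes at $s'=s$. Its derivative vanishes there too. Thus, at $s$,
\begin{equation}
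\label{eq:two}
h(q)=-\ip{q}{\dot z},\qquad \frac{d}{ds}h(q)=-\ip{\dot q}{\dot z}.
\end{equation}

\emph{Step 3: The limit empties.} For each tree $\tau$ and each sensor $i$ with children, select a child $j$ maximizing $z_j^\tau(s)$. By \eqref{eq:join}, the function $z_i^\tau-q_i^\tau-z_j^\tau$ is nonnegative and vanishes at $s$, so $\dot z_i^\tau-\dot q_i^\tau=\dot z_j^\tau$. At a leaf, $\dot z_i^\tau-\dot q_i^\tau=0$. We write these equations as
\[
\dot z-\dot q=J\dot z ,
\]
where the matrix $J$ copies the coordinate of each selected child to its parent. A node has only one parent in a tree, so $\|Jx\|\le\|x\|$ for all $x$. Trees have depth less than $N$, so $J^N=0$.

Squaring $\|\dot z-\dot q\|\le\|\dot z\|$ gives $\ip{\dot q}{\dot z}\ge\frac12\|\dot q\|^2$. The identity $\dot z=\sum_{k=0}^{N-1}J^k\dot q$ gives $\|\dot z\|\le N\|\dot q\|$. If $q(s)\ne0$, then Lemma~\ref{lem:gap} and the first equation of \eqref{eq:two} give $\|\dot z\|\ge\epsilon$. The second equation now yields
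\[
\frac{d}{ds}h(q)\le-\frac{\epsilon^2}{2N^2}\qquad\text{for almost every $s$ with }q(s)\neq0 .
\]
Since $h(q(0))\le c_{\max}$, the choice of $T$ forces $q(T)=0$. By \eqref{eq:join}, working up from the leaves, $z(T)=0$.

\emph{Step 4: Recurrence.} We have shown that $|Z[Tr]|/r\to0$ almost surely. These variables are bounded by $1+Nr^{-1}\sum_{t<Tr}A[t]$, and averages of i.i.d.\ integrable variables are uniformly integrable. So the convergence also holds in mean. As the sequence of initial states was arbitrary, there is $r_0$ such that
\[
\mathbb E\,|Z[Tr]|\le r/2\qquad\text{from every state of size }r>r_0 .
\]
Starting from size $r$, observe the chain at the times $t_0=0$ and $t_{k+1}=t_k+T|Z[t_k]|$, stopping once $|Z[t_k]|\le r_0$. By the strong Markov property, the $k$th interval has mean length at most $2^{-k}Tr$, counting it as $0$ after stopping. The finite set $\{|Z|\le r_0\}$ is therefore reached in mean time at most $2Tr$. One slot adds at most $N\lambda$ packets in expectation, so the mean return times to this set are finite as well.
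\end{proof}

\section{Discussion and Conclusions}

The cut bound enters the proof only through Lemma~\ref{lem:tree}, the two greedy choices through \eqref{eq:slot}, and aggregation through \eqref{eq:join}. The argument is therefore insensitive to small changes of convention. If new packets join the leaf queues before the schedule is computed, the weights move by $O(A[t])$ and \eqref{eq:slot} still holds. If rates are counted in bits and a packet may be spread over several slots, then \eqref{eq:join} holds up to one packet, an error that vanishes in Step~2.

The service order, on the other hand, cannot be left free, as Appendix~\ref{app:random} shows. It would be interesting to know which other orders are stable.

\appendices

\section{Service in Random Order}
\label{app:random}

\begin{proposition}
Suppose that each link draws the packets it sends uniformly at random from its useful queue, independently of the other links. There are a tree network, constant arrivals $A[t]=\lambda<\lambda^*$, and an initial state from which the backlog tends to infinity with probability at least $1/2$.
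\end{proposition}

This rules out stability in the sense of Section~\ref{sec:model}, and hence any proof by Foster's criterion. It does not exclude a stationary regime on some other closed set of states. In the construction, long paths make MaxWeight cycle through three schedules with almost no damping. A star served in random order then amplifies each cycle.

\begin{proof}
We measure queues and rates in units of $\lambda$ packets. All rates below are rational, and we take $\lambda\ge3$ to be a common denominator. Set
\[
k=10^4,\quad p=10^{-3},\quad \theta=(1,10^{-4},10^{-10}),\quad \Theta=\theta_1+\theta_2+\theta_3,\quad \eta=\theta_3/2 .
\]
Let $K$ be a large cube, $n=3K^2$ and $\delta=K^{-2/3}$. The constants implied by $O(\cdot)$ and $\asymp$ do not depend on $K$. Indices $m\in\{1,2,3\}$ are cyclic.

\emph{The network.} Attach to $a$ a hub with $k$ leaves, and $2K$ paths of $n$ links each. The vectors
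\[
u=\eta(1/\theta_1,-1/\theta_2,0),\qquad v=\eta(0,1/\theta_2,-1/\theta_3)
\]
lie in $\theta^\perp$. Let $\gamma_0,\dots,\gamma_n$ traverse the triangle $0\to u\to v\to0$ in $n/3$ equal steps per side, and put $b_j=1-j\delta/n$. There are four schedules, with the following rates:
\[
\begin{array}{c|ccc}
\text{schedule}&\text{each leaf}&\text{hub}&j\text{th link of a path}\\ \hline
1&0&2&b_j\pm\gamma_{j,1}\\
2&(1-p)/\theta_2&0&b_j\pm\gamma_{j,2}\\
3&2p/\theta_3&1/(2\theta_3)&b_j\pm\gamma_{j,3}\\
4&0&0&b_j+2\cdot10^4\delta
\end{array}
\]
Path links are numbered towards $a$, and each sign is used on $K$ of the paths.

Mixing schedules 1--3 in the proportions $\theta/\Theta$ gives rate $b_j$ on the paths and more than $1.0008$ on the star. Giving schedule 4 a share $10^{-4}$ of the time then makes every rate exceed $1$, so $\lambda<\lambda^*$. Any other set of links, such as a singleton, may also be allowed at one packet per link. It is strictly dominated by the first mixture and is never chosen.

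\emph{A reduced process.} Let $y\in\mathbb Z^3$ be a counter whose $m$th entry increases by one whenever schedule $m$ is used, and put $\bar y=y_1+y_2+y_3$. Start the useful queues on the paths at
\begin{equation}
\label{eq:path}
Q_j^\pm=\delta\bar y/n\pm\ip{\gamma_{j-1}-\gamma_j}{y}.
\end{equation}
This formula persists as long as these queues are at least $2$ and schedule 4 is not used. We analyze the process in which \eqref{eq:path} is imposed and only schedules 1--3 compete, and we verify the two conditions at the end.

Let $S_m$ be the star's contribution to the weight of schedule $m$. Subtract the common term $K\sum_jb_j(Q_j^++Q_j^-)$ from all weights and divide by $K$. The first three weights become the entries of $W=By+S/K$, where
\[
B=2\sum_j\gamma_j(\gamma_{j-1}-\gamma_j)^{\mathsf T}
=\Omega-\sum_j(\gamma_j-\gamma_{j-1})(\gamma_j-\gamma_{j-1})^{\mathsf T}
=\Omega+O(1/n)
\]
and $\Omega=vu^{\mathsf T}-uv^{\mathsf T}$. The matrix $\Omega$ is skew-symmetric, with $\Omega_{m+1,m}=\eta^2/(\theta_m\theta_{m+1})$. Also $B\theta=B^{\mathsf T}\theta=0$, and on $\theta^\perp$ the matrix $B$ has an inverse of norm $O(1)$.

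We say that a \emph{cycle of size} $\rho=\Theta W_1/\eta^2\ge2n$ starts when the following hold: schedule 1 is chosen, $W_1-W_3=O(1)$, the leaves hold only the last slot's rounds, and the hub has at most $3\rho/2$ useful packets. For any large $\rho_0$ we can begin in such a state, with $\rho=\rho_0+O(1)$ and $\bar y\asymp K\rho_0$. To do so, leave the hub's useful queue empty, solve for $y\in\theta^\perp$, add $K\rho_0\theta$, and round.

\emph{One cycle.} The star's queues change by $O(1)$ per slot. A slot of schedule $m$ thus changes $W$ by the $m$th column of $\Omega$ plus $O(1/K)$. So $W_{m-1}-W_m$ falls and $W_{m+1}-W_m$ rises, until schedule $m+1$ takes over with an overshoot of $O(1)$. The cycle therefore consists of phases $1,2,3$.

While the star holds $O(\rho)$ packets, $\ip{\theta}{W}=O(\rho/K)$. It follows, for $m=1,2,3$ in turn, that phase $m$ begins with $W_m-W_{m+1}=(1+O(1/K))\eta^2\rho/\theta_{m+1}$, lasts $(1+O(1/K))\theta_m\rho$ slots, and changes $W_m$ by $O(\rho/K)$. Let $\Delta$ be the sum over $m$ of the change in $S_m$ during phase $m$. Since $B_{mm}=O(1/n)$, the size $\rho'$ at the end of the cycle satisfies
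\begin{equation}
\label{eq:growth}
\rho'-\rho=\frac{\Theta}{\eta^2K}\big(\Delta+O(\rho/K)\big),\qquad \Delta=O(\rho).
\end{equation}
For large $K$, the three phases contribute to $\Delta$ as follows.
\begin{enumerate}
\item The hub's useful queue empties, and $S_1$ falls by at most $3\rho$. All leaves end with the same set $\mathcal R$ of rounds, of size $(1+O(1/K))\rho$.

\item Each leaf drains to $(p+\theta_2+O(1/K))\rho$, and $S_2$ falls by at most $k\rho/\theta_2=10^8\rho$. Call the cycle \emph{good} if the hub now has at most $\rho/4$ useful packets.

To estimate the probability of this, prolong the leaves' service to the deterministic upper bound on the length of the phase. Each leaf still retains at least a fraction $p/2$ of $\mathcal R$. By symmetry, the retained sets contain independent uniform subsets of $\mathcal R$ of that size, rounded up. A round is missed by all these subsets with probability at most $(1-p/2)^k\le e^{-5}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at most a fifth of $\mathcal R$ becomes useful at the hub, except with probability $O(1/\rho)$. Fewer than $\rho/25$ new rounds arrive in the phase, so the cycle is good with probability $1-O(1/\rho)$.

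\item The leaves empty, apart from the last slot's rounds. Their contribution to $S_3$ falls by at most $k(2p/\theta_3)(2p\rho)=0.04\rho/\theta_3$. All of $\mathcal R$ has now reached the hub, which ends with between $(1/2-O(1/K))\rho$ and $3\rho/2$ useful packets. In a good cycle, its contribution to $S_3$ thus rises by at least $0.12\rho/\theta_3$.
\end{enumerate}
A good cycle has $\Delta\ge(8\cdot10^8-10^8-3)\rho$. By \eqref{eq:growth}, it ends at the start of a new cycle, with $\rho'>\rho$ and $\rho'-\rho\asymp\rho/K$. The sizes thus grow geometrically, and all cycles are good with probability $1-O(K/\rho_0)$. This is at least $1/2$ for large $\rho_0$.

\emph{The two conditions.} Suppose that all cycles are good. Each adds an amount $\asymp\rho$ to $\bar y$ and an amount $\asymp\rho/K$ to $\rho$, so $\bar y\asymp K\rho$ throughout. Since $By=O(\rho)$, the projection of $y$ on $\theta^\perp$ is $O(\rho)$. As $\delta K$ is large, \eqref{eq:path} gives
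\[
Q_j^\pm\ge(\delta\bar y-O(\rho))/n\ge\rho/n\ge2 .
\]
The normalized weight of schedule 4 is $4\cdot10^4\delta^2\bar y=O(K^{-1/3}\rho)$, which is less than $\max_mW_m\asymp\rho$. Hence the reduced process is the true one. Its paths hold $2K\delta\bar y\to\infty$ useful packets.
\end{proof}

\section{Random Packet Forwarding in Wired Networks}
\label{app:wired}

In the wireline model of \cite{BGS}, rounds arrive as a Poisson process and link $(i,j)$ has exponential transmission times of rate $c_{ij}$. An idle link $(i,j)$ starts sending whenever $i$ has a packet satisfying two conditions. First, $j$ holds the same round. Second, every in-neighbor of $i$ that holds the round has another out-neighbor that holds it. The aggregator holds every unfinished round. Theorem~3 of \cite{BGS} asserts that this rule is stable on acyclic graphs at all rates below the min-mincut.

\smallskip
\noindent\textit{Example 2:} Take one-bit packets, sensors $u$ and $v$, rates $c_{ua}=1$, $c_{uv}=8$, $c_{va}=32$, and $\lambda=8$. The min-mincut is $9$. Suppose that a stationary regime exists.

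Since $u$ has its own link to $a$, node $v$ transmits whenever it is nonempty. Each round crosses $(v,a)$ at most twice, so $v$ is nonempty with probability at most $1/2$. Let $\beta$ be the probability that $(u,v)$ is busy, so that transmissions on it end at rate $8\beta$. A transmission on $(u,v)$ can begin only when a new round finds the link idle, or when the previous transmission ends while $v$ is nonempty. Hence $8\beta\le8(1-\beta)+4$, that is, $\beta\le3/4$. Packets then leave $u$ at rate at most $8\beta+1\le7<\lambda$, a contradiction.

\begin{thebibliography}{10}

\bibitem{BGS} S.~Banerjee, P.~Gupta, and S.~Shakkottai, ``Towards a queueing-based framework for in-network function computation,'' arXiv:1105.5651, 2011. Journal version in \emph{Queueing Systems}, 2012. All references here are to the arXiv text.

\bibitem{UMW} A.~Sinha and E.~Modiano, ``Optimal control for generalized network-flow problems,'' arXiv:1611.08641, 2016.

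\bibitem{Li} P.~Li, J.~Zhang, J.~Llorca, X.~Fu, X.~Cheng, and C.~Chen, ``Throughput-optimal control of distributed computing networks for service DAGs,'' arXiv:2611.05007, 2026.

\bibitem{BDW} M.~Bramson, B.~D'Auria, and N.~Walton, ``Stability and instability of the MaxWeight policy,'' arXiv:1909.10825, 2019.

\bibitem{HS} J.~Hofbauer and W.~H. Sandholm, ``Stable games and their dynamics,'' \emph{Journal of Economic Theory}, vol.~144, 2009.

\bibitem{RS} A.~N. Rybko and A.~L. Stolyar, ``Ergodicity of stochastic processes describing the operation of open queueing networks,'' \emph{Problems of Information Transmission}, vol.~28, 1992.

\bibitem{Dai} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models,'' \emph{Annals of Applied Probability}, vol.~5, 1995.

\bibitem{Ful} D.~R. Fulkerson, ``Packing rooted directed cuts in a weighted directed graph,'' \emph{Mathematical Programming}, vol.~6, 1974.

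\bibitem{CL} Y.~J. Chu and T.~H. Liu, ``On the shortest arborescence of a directed graph,'' \emph{Scientia Sinica}, vol.~14, 1965.

\bibitem{Edm} J.~Edmonds, ``Optimum branchings,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~71B, 1967.

\end{thebibliography}

\end{document}
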